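# THE SIZE AND DEPTH OF POLYHEDRAL ANNEXATION IN MIXED INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Glover proved that polyhedral annexation generates every valid inequality of a mixed integer program whose integer variables have finite ranges. We prove that $2^{O(n)}n^{n/(2e)}$ half spaces suffice for any rational problem with $n$ integer variables, bounded or not, when integer combinations of the variables may be used. The best earlier bound known to us is $2^{O(n)}n^n$. Our bound also holds for branch and bound trees with general disjunctions, and for Chvátal–Gomory refutations of compact convex sets. We then show that the worst-case depth of annexation, divided by $n\log_2 n$, has upper limit equal to a Euclidean lattice constant $\kappa$, where $(2-\sqrt2)/4\le\kappa\le 1/(2e)$.

## 1. Introduction

The completeness theorem for polyhedral annexation [11, Theorem 4.2] builds a polyhedron with a half space for every assignment of the integer variables. Its size therefore grows with their ranges. Flatness arguments remove this dependence, but even with an optimal flatness theorem they pay a factor of order $n$ per variable.

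We reduce this factor to $O(n^{1/(2e)})$, where $1/(2e)=0.1839\ldots$. The construction selects a block of integer variables by a volume condition, and then orders them so that few partial assignments survive. Each resulting half space involves at most $(n\log_2 n)/(2e)+O(n)$ unit strips. We call the largest such number the depth.

The argument reduces all convex sets to one question about Euclidean lattices. We prove that this reduction gives the correct leading constant for the depth, in the sense of an upper limit, however the strips are chosen. We also prove that the constant is at least $(2-\sqrt2)/4=0.1464\ldots$.

Three limitations should be noted. The upper bound is an existence theorem, with no claim about running time. The lower bound on size assumes depth $n^{1+o(1)}$, although the lower bound on depth is unconditional. Finally, the factor $2^{O(n)}$ uses a recent preprint of Wang and Xue [23]. The published theorem of Reis and Rothvoss [19] gives $(\log 2n)^{O(n)}$ in its place, with the same leading constants.

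## 2. Formulation

Write $z=(x,y)$, where $x\in\mathbb R^n$ contains the integer variables. The relaxation and the feasible set are
$$R=\{z:g_i(z)\ge0,\ i\in I\},\qquad F=\{z\in R:x\in\mathbb Z^n\}.$$
The $g_i$ are finitely many rational affine functions, one of which is the constant 1. We assume $R\ne\emptyset$.

The *target* is an affine function $v_0$ with $v_0\le0$ on $F$. If $F$ is empty, we take $v_0=1$. In either case $v_0$ is bounded above on $R$, since the recession cone of $R$ is generated by integer vectors.

The building blocks are the half spaces $-g_i\ge0$ and the *strips*
$$u\ge0,\quad 1-u\ge0,\qquad u=wx-\beta,\quad w\in\mathbb Z^n,\ \beta\in\mathbb Z.$$
We use annexation in the parameterized form of [11, Theorem 4.2 and Corollaries 4.4–4.5]. The current polyhedron is
$$\sum_{v\in H_p}\lambda_{pv}v\ge0,\qquad p\in P,$$
and initially the only set $H_p$ is $\{-1\}$. Annexing a constraint adds $-g_i$ to one set $H_p$. Annexing a strip replaces one $H_p$ by $H_p\cup\{u\}$ and $H_p\cup\{1-u\}$. A sequence of annexations is a *derivation* of $v_0\ge0$ if nonnegative multipliers can then be chosen to make every sum equal to $v_0$.

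The strip annexations form a binary tree, with branches $wx\le\beta$ and $wx\ge\beta+1$. The *size* of the derivation is the number of leaves, that is, of final half spaces. Its *depth* is the depth of this tree.

**Lemma 2.1.** *A tree of strips belongs to a derivation of $v_0\ge0$ if and only if, at each leaf, $v_0\le0$ holds at all points of $R$ satisfying the branching inequalities.*

*Proof.* At such a point every $v\in H_p$ is nonpositive, which proves necessity.

For sufficiency, annex all constraints at every leaf. If the leaf region is nonempty, Farkas' lemma expresses $v_0$ as a nonnegative combination of $H_p$. If it is empty, the constant 1 is such a combination. So is $v_0-c$, where $c\ge0$ bounds $v_0$ on $R$. Hence so is $v_0$. ∎

## 3. Bounds from the geometry of numbers

Lenstra's recursion [14] enumerates lattice hyperplanes in a direction of small width. Cook, Coullard and Turán [3] converted it into cutting plane proofs. Dash et al. [7] and Basu et al. [2] used it to derive valid inequalities. With the linear flatness bound of [23], its size is $2^{O(n)}n^n$. Exponential lower bounds appear in [6, 7].

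The faster algorithms of [16, 19] fix several linear forms at once and count only their joint values. A derivation must also pay for the intermediate assignments. We control these by combining the block recursion of Dadush [4], the ellipsoid coverings used in [5], and the calculation behind Hanrot and Stehlé's exponent $1/(2e)$ for Euclidean shortest vectors [13].

We now collect the results needed. An *integer projection* of rank $k\ge1$ is a linear map $\pi:\mathbb R^m\to\mathbb R^k$ with $\pi\mathbb Z^m=\mathbb Z^k$. For a convex body $K$, let $\mu(K)$ be the least $\mu$ with $\mu K+\mathbb Z^m=\mathbb R^m$. If the interior of $K$ has no integer point, then $\mu(K)\ge1$.

**(A)** [23, Theorem 1.2] If $r_k$ is the maximum of $\operatorname{vol}(\pi K)^{-1/k}$ over integer projections of rank $k$, then
$$\mu(K)\le\max_{1\le k\le m}\frac{r_k}{(k!)^{1/k}}+\sum_{d=1}^m\max_{d\le k\le m}\frac{r_k}{(k!)^{1/k}}.$$
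The earlier bound of [19] is $\mu(K)\le O(\log^3 2m)\max_k r_k$.

**(B)** [17, 21] Every convex body $Q\subset\mathbb R^d$ is covered by at most $C_0^d$ translates of an ellipsoid of volume at most $4^d\operatorname{vol}Q$, with $C_0$ absolute. This is Milman's theorem applied to $Q-Q$, together with the Rogers–Shephard inequality.

**(C)** [18] There is an absolute $C\ge2$ for which $t=C\log 2n$ has the following property. If a lattice $\Delta$ has rank at most $n$, and each sublattice of each rank $r$ has determinant at least $t^r$, then
$$\sum_{0\ne a\in\Delta}e^{-\pi|a|^2}\le\tfrac12.$$

**(D)** [20] Let $\Omega$ be a measurable set of linearly independent $(n-1)$-tuples in $\mathbb R^n$. For a Haar random lattice of determinant 1, the expected number of lattice tuples in $\Omega$ is $\operatorname{vol}\Omega$.

Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. Comparison with a cube and with $\int e^{-\pi|x|^2}dx=1$ gives
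$$\omega_d\ge(2/\sqrt d)^d,\qquad \omega_kd^{k/2}\le e^{\pi d}.\tag{1}$$

A sublattice is *primitive* if it contains all lattice points in its span. Quotients are identified with orthogonal projections. A *flag* of a rank $n$ lattice is a chain $L_0\subset\dots\subset L_n$ of primitive sublattices with $\operatorname{rank}L_k=k$. We put $\det L_0=1$ and define
$$\Gamma_n=\sup_{\substack{\operatorname{rank}\Delta=n\\ \det\Delta=1}}\ \min_{\text{flags of }\Delta}\ \max_k\det L_k,\qquad \kappa=\limsup_{n\to\infty}\frac{\log\Gamma_n}{n\log n}.$$
Minima over sublattices are attained, because only finitely many have determinant below a given bound. Unmarked logarithms are natural.

## 4. Fundamental results

**Theorem 4.1.** *For the rational problem of Section 2, every target has a derivation of size at most $2^{O(n)}n^{n/(2e)}$ and depth at most $(n\log_2 n)/(2e)+O(n)$. The implied constants are absolute.*

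We begin with the Euclidean estimate, a standard consequence of Korkine–Zolotarev reduction (compare [13]).

**Lemma 4.2.** *Put $f_d(j)=\frac12(1+j\log(d/j))\log d$. Every lattice $\Delta$ of rank $d$ has a flag with*
$$\log\det L_k\le\frac kd\log\det\Delta+f_d(d-k),\qquad 0<k<d.\tag{2}$$
*It also has a flag satisfying (2) with $f_d(k)$ in place of $f_d(d-k)$. In particular, $\Gamma_d\le(2d^{1/(2e)})^d$.*

*Proof.* Extend $L_k$ by a shortest nonzero vector of $\Delta/L_k$. Let $q_j$ be the log determinant of the quotient of rank $j$. By Minkowski's theorem its shortest vector has length at most $\sqrt d\,e^{q_j/j}$, so
$$\frac{q_{j-1}}{j-1}\ge\frac{q_j}{j}-\frac{\log d}{2(j-1)},\qquad j\ge2.$$
Summation gives $q_j\ge(j/d)q_d-f_d(j)$, which is (2).

For the second flag, apply this to $\Delta^*$ and take annihilators. Here $\det(\Delta\cap L^\perp)=\det\Delta\,\det L$ for primitive $L\subset\Delta^*$. The last assertion follows from $j\log(d/j)\le d/e$. ∎

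The estimate transfers to arbitrary convex bodies.

**Lemma 4.3.** *Let $Q\subset\mathbb R^d$ be a convex body of volume $V^d$. There is a basis $w_1,\dots,w_d$ of $\mathbb Z^d$ such that the maps $\sigma_kx=(w_1x,\dots,w_kx)$ satisfy*
$$\operatorname{vol}(\sigma_kQ)\le C_1^dV^k\Gamma_d,\qquad 1\le k\le d,$$
*where $C_1=2e^\pi C_0$.*

*Proof.* Write the ellipsoid of (B) as $E=sAB_2^d$, where $B_2^d$ is the unit ball and $\det A=1$. By (1), $s\le2V\sqrt d$. Choose the $w_i$ so that the vectors $A^Tw_i$ generate an optimal flag of $A^T\mathbb Z^d$. Then
$$\operatorname{vol}(\sigma_kE)=\omega_ks^k\det L_k\le e^{\pi d}(2V)^k\Gamma_d.$$
At most $C_0^d$ translates of $\sigma_kE$ cover $\sigma_kQ$. ∎

To pass from volumes to numbers of integer points, we need a small covering radius.

**Lemma 4.4.** *Let $0<\theta\le1$ and $\rho=e(1+1/\theta)$. Suppose that a convex body $K\subset\mathbb R^m$ and a number $v>0$ satisfy $\operatorname{vol}(\pi K)^{1/k}\ge v(m/k)^\theta$ for every integer projection $\pi$ of every rank $k$. Then $\mu(K)\le\rho/v$.*

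*Proof.* Since $(k!)^{1/k}\ge k/e$, we have $r_k/(k!)^{1/k}\le(e/v)m^{-\theta}k^{\theta-1}$. This bound is nonincreasing in $k$. Apply (A) and $\sum_{d\le m}d^{\theta-1}\le m^\theta/\theta$. ∎

If only [19] is used, the lemma holds for all $m\le n$ with $\rho=O(\log^3 2n)$. Nothing else in the argument changes.

Now let $K\subset\mathbb R^n$ be nonempty, bounded and convex, with no integer point. It need not be closed. An *enumeration tree* for $K$ has root $\mathbb R^n$, and its nodes are rational affine subspaces that meet both $K$ and $\mathbb Z^n$. Each node $A$ carries an integer form $w$ mapping $A\cap\mathbb Z^n$ onto $\mathbb Z$. Its children are those sets $A\cap\{wx=\beta\}$, $\beta\in\mathbb Z$, that meet $K$. No node has dimension zero.

**Theorem 4.5.** *Suppose $\Gamma_d\le(ad^\theta)^d$ for all $d$, where $a\ge1$ and $0<\theta\le1$. Then every such $K$ has an enumeration tree with at most $(4aC_1\rho n^\theta)^n$ nodes.*

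*Proof.* Put $B=2aC_1\rho n^\theta$. We show by induction that a node $A$ of dimension $m$ has a subtree with at most $(2B)^m$ nodes. Identify $A$ with $\mathbb R^m$ and its integer points with $\mathbb Z^m$. Integer forms in these coordinates extend to integer forms on $\mathbb R^n$, up to integer constants.

If $K\cap A$ has interior in $A$, let $K'$ be its closure. Otherwise let $K'$ be a convex body of volume at most 1 containing it. Choose an integer projection $\pi$, of rank $d$, that minimizes
$$v=\operatorname{vol}(\pi K')^{1/d}(d/m)^\theta$$
over all ranks. The minimum exists because $K'$ contains a ball. We have $v\le\rho$. In the first case this follows from Lemma 4.4 and $\mu(K')\ge1$, and in the second from the identity projection.

Put $Q=\pi K'$ and $u=(\operatorname{vol}Q)^{1/d}\le\rho(m/d)^\theta$. By minimality, every integer projection $\sigma$ of $\mathbb R^d$ of rank $k$ satisfies
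$$\operatorname{vol}(\sigma Q)^{1/k}\ge u(d/k)^\theta.$$
Lemma 4.4 now gives $\mu(Q)\le\rho/u$. Hence $(\rho/u)\sigma Q$ contains a measurable fundamental domain for $\mathbb Z^k$. Its translates by the points of $\sigma Q\cap\mathbb Z^k$ are disjoint, so
$$|\sigma Q\cap\mathbb Z^k|\le\operatorname{vol}\big(\sigma((1+\rho/u)Q)\big).$$
Apply Lemma 4.3 to $(1+\rho/u)Q$, for which $1\le V=u+\rho\le2\rho(m/d)^\theta$. This yields
$$|\sigma_kQ\cap\mathbb Z^k|\le\big(C_1\cdot2\rho(m/d)^\theta\cdot ad^\theta\big)^d\le B^d,\qquad 1\le k\le d.$$

Branch successively on the $d$ coordinates of $\sigma_d\pi$. Each of the levels $0,\dots,d$ has at most $B^d$ nodes. Apply induction at level $d$, which is empty if $d=m$. The total is at most
$$dB^d+B^d(2B)^{m-d}\le(2B)^m.\qquad∎$$

*Proof of Theorem 4.1.* Let $Z=\{z\in R:v_0(z)>0\}$. If $Z$ is empty, no strip is needed. Otherwise its projection $K$ on the $x$ variables is convex and contains no integer point.

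The recession directions of $R$ along which $v_0$ is constant form a face of the recession cone, hence a rational cone. Let $J$ be its projection on the $x$ variables. Then $K+J=K$, and $K$ lies in the sum of $J$ and a polytope.

Every nonempty section of $K$ parallel to $\operatorname{span}J$ contains a translate of $J$, and therefore arbitrarily large balls of that dimension. The affine hull of such a section can contain no integer point. It follows that $\operatorname{span}J\ne\mathbb R^n$, and that an integer projection with this kernel maps $K$ to a bounded convex set without integer points. Apply Theorem 4.5 to that set, with $a=2$ and $\theta=1/(2e)$, and pull back the forms. Let the resulting tree have $T$ nodes.

Consider a node with form $w$ and $c$ children. By convexity, the children correspond to consecutive integers. Thus $c+1$ consecutive strips give $c+2$ ordered outcomes: the children, and two outer regions missing $K$. This also holds for $c=0$.

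Give each outer outcome weight 1, and each child twice the number of nodes in its subtree. For ordered weights $s_i$ with sum $s$, there is an order-preserving binary tree placing outcome $i$ at depth at most $\log_2(s/s_i)+2$ [10]. Arrange the strips at each node in this way.

The resulting tree has $2T$ leaves. The logarithms telescope along each path, so its depth is at most $\log_2(2T)+2n$. Every leaf region misses $Z$, and Lemma 2.1 completes the proof. ∎

## 5. Determining the best exponent

By Theorem 4.5, a better exponent for $\Gamma_n$ gives a better exponent for annexation. We first bound the possible gain, and then prove a converse.

### 5.1. Lattices without small flags

Mean value estimates for a single sublattice [22] lead to the familiar exponent $1/8$ for Euclidean enumeration (see [9]). Counting whole flags gives a larger constant.

**Theorem 5.1.** $\displaystyle\log\Gamma_n\ge\frac{2-\sqrt2}{4}\,n\log n-O(n).$

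*Proof.* Let $n$ be large, $\gamma=\log\Gamma_n$ and $p=\lfloor(1-1/\sqrt2)n\rfloor$. Take an optimal flag of a lattice $\Delta$ of determinant 1. Inside $L_p$, replace it by the second flag of Lemma 4.2. In $\Delta/L_{n-p}$, replace it by the first.

The new flag satisfies $\log\det L_k\le\gamma_k$, where $\gamma_k=\gamma$ for $p\le k\le n-p$, and
$$\gamma_k=\gamma_{n-k}=(k/p)\gamma+f_p(k),\qquad 0<k<p.$$
Since $\sum_{k<p}k\log(p/k)=p^2/4+O(p)$,
$$\sum_{k=1}^{n-1}\gamma_k\le(n-p)\gamma+\tfrac14p^2\log n+O(n\log n).\tag{3}$$

For independent vectors $b_1,\dots,b_{n-1}$, let $D_k$ be the determinant of the lattice generated by the first $k$. Let $\Omega$ be the set of tuples such that, for every $k$, we have $D_k\le e^{\gamma_k}$ and the projection of $b_k$ on the preceding span lies in $\sum_{i<k}[0,1)b_i$. Every lattice of determinant 1 contains such a tuple. Hence $\operatorname{vol}\Omega\ge1$ by (D).

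Given the preceding vectors, and writing $j=n-k+1$, the vector $b_k$ contributes the volume element
$$D_{k-1}\,j\omega_j\,(D_k/D_{k-1})^j\,d\log D_k.$$
In the product, each $D_k$ with $k\ge1$ has exponent 2. Therefore
$$1\le\operatorname{vol}\Omega=\prod_{j=2}^n\frac{j\omega_j}{2}\cdot\exp\Big(2\sum_k\gamma_k\Big).$$
The first product has logarithm $-\frac14n^2\log n+O(n^2)$. With (3), this gives
$$\gamma\ge\frac{n^2-2p^2}{8(n-p)}\log n-O(n).$$
Substituting $p$ proves the theorem. ∎

### 5.2. Derivations with arbitrary strips

A derivation need not enumerate hyperplanes. It may change direction at every step, and may use arbitrarily large coefficients. The next result allows both.

**Theorem 5.2.** *Fix $0<\delta\le1/25$. For all sufficiently large $n$, there is a rational polytope without integer points, in dimension at most $n$, for which every derivation of $1\ge0$ of depth at most $n^{1+\delta^2}$ has size at least $\Gamma_n\,n^{-3\delta n}$.*

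We will send a random point down the tree. Whenever it is too close to a strip, we move it and reduce the scale of later moves in that direction. Related Gaussian processes appear in Eldan [8] and Lovett and Meka [15]. The discrete Gaussian estimate is a standard use of Poisson summation, as in Banaszczyk [1].

Put $M=n^\delta\ge2$, and take $t$ from (C). A *state* $(L,\Sigma,b)$ in dimension $m\le n$ consists of a primitive lattice $L\subset\mathbb Z^m$ of forms, a positive semidefinite matrix $\Sigma$ with kernel $\operatorname{span}L$, and a number $b\ge0$. Write $|w|_\Sigma^2=w^T\Sigma w$. For primitive $G\supset L$, define
$$\varphi(G)=\log\det\nolimits_\Sigma(G/L)-\operatorname{rank}(G/L)\log(tM),$$
where the determinant is measured in $|\cdot|_\Sigma$. The determinant inequality for sublattices [12] gives
$$\varphi(G\cap H)+\varphi(G\vee H)\le\varphi(G)+\varphi(H),\tag{4}$$
where $G\vee H$ is the primitive lattice with the same span as $G+H$.

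Call $G$ *reachable* if a chain of primitive lattices leads from $L$ to $G$, with rank increasing by one at each step and $\varphi\le b$ throughout. Call the state *firm* if $\varphi(G)\ge0$ for every reachable $G$. In a firm state,
$$|w|_\Sigma\ge1\qquad\text{for all }w\in\mathbb Z^m\setminus L.\tag{5}$$
Indeed, otherwise $L\vee\mathbb Zw$ would be reachable with $\varphi<0$.

**Lemma 5.3.** *Put $s=6+\log(tM^2)$ and $b_0=\log\Gamma_n-ns-1$, and suppose $b_0>0$. For some $1\le m\le n$, there is a firm state $(0,\Sigma_0,b_0)$ with $\det(M^2\Sigma_0)=e^{-12m}$.*

*Proof.* Suppose not. Take $e^{12}M^2\Sigma_0$ to be the Gram matrix of any lattice of determinant 1 and rank $m\le n$. Since the state is not firm, this lattice has a partial flag $L_1\subset\dots\subset L_r$, $r\ge1$, with
$$\log\det L_i\le is+b_0,\qquad \log\det L_r<rs.$$

Now let $\Delta$ have rank $n$ and determinant 1. Suppose $L\subset\Delta$ is primitive of rank $k<n$, and $H=\log\det L\le ks$. Rescale $\Delta/L$ to determinant 1 and lift the partial flag just described. Its $i$th member has log determinant at most
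$$H\Big(1-\frac i{n-k}\Big)+is+b_0\le(k+i)s+b_0.$$
For the last member, $b_0$ may be omitted. Starting from $L=0$ and repeating, we obtain a complete flag with all log determinants at most $ns+b_0=\log\Gamma_n-1$. Since $\Delta$ was arbitrary, this contradicts the definition of $\Gamma_n$. ∎

Given a firm state with $b\ge\log M$ and an integer form $w\notin L$, its *refinement along $w$* is defined as follows. First set
$$\Sigma'=\Sigma-(1-M^{-2})\frac{\Sigma ww^T\Sigma}{|w|_\Sigma^2},\qquad b'=b-\log M.$$
Let $\varphi'$ belong to $(L,\Sigma',b')$. Let $L'$ minimize $\varphi'$ among the lattices reachable in this state, with ties broken by a fixed rule. Let the rows of $W$ be a basis of $L'$ modulo $L$, and put
$$S=W\Sigma'W^T,\qquad \Sigma''=\Sigma'-\Sigma'W^TS^{-1}W\Sigma'.$$
If $L'=L$, put $\Sigma''=\Sigma'$. The refined state is $(L',\Sigma'',b')$.

**Lemma 5.4.** *The refined state is firm. Every sublattice of $L'/L$ of rank $r$ has $\Sigma'$-determinant at least $t^r$.*

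*Proof.* The difference $\Sigma-\Sigma'$ has rank one, and $\Sigma/M^2\preceq\Sigma'\preceq\Sigma$. Hence $\varphi-\log M\le\varphi'\le\varphi$. It follows that $L'$ was reachable in the original state, so
$$-\log M\le\varphi'(L')\le0.$$

The form $\Sigma''$ is the quotient form of $\Sigma'$ modulo $L'$. Thus $\varphi''(G)=\varphi'(G)-\varphi'(L')\ge\varphi'(G)$. A lattice reachable in the refined state is therefore reachable in $(L,\Sigma',b')$. Minimality of $L'$ proves firmness.

Let $G$ minimize $\varphi'$ among all primitive lattices between $L$ and $L'$. If $(L_i)$ is a chain reaching $L'$ in $(L,\Sigma',b')$, then (4) gives
$$\varphi'(G\cap L_i)\le\varphi'(L_i)+\varphi'(G)-\varphi'(G\vee L_i)\le b'.$$
The ranks of $G\cap L_i$ increase by at most one, so $G$ is reachable in that state. Hence $\varphi'(G)\ge-\log M$. Every sublattice of $L'/L$ of rank $r\ge1$ thus has determinant at least $(tM)^r/M\ge t^r$. ∎

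*Proof of Theorem 5.2.* We have $b_0=\log\Gamma_n-(2\delta+o(1))n\log n$. By Theorem 5.1, $\tau=\lfloor b_0/\log M\rfloor\ge n$ for large $n$. Take the state of Lemma 5.3, and define $\|x\|^2=x^T(M^2\Sigma_0)^{-1}x$.

By (1), the ellipsoid $E=\{x:\|x-c\|\le8\sqrt m\}$ has volume at most $(8e^{\pi-6})^m<1$. Averaging over $c\in[0,1)^m$ gives a center for which $E$ has no integer point. Let $R\supset E$ be a rational polytope with no integer point. Consider a derivation of size $N$ and depth at most $h=\lfloor n^{1+\delta^2}\rfloor$, and put $\ell=2\sqrt{\log 8h}$.

*The process.* Start at the root, with $x=x_0$ Gaussian of mean $c$ and covariance $M^2\Sigma_0$. All forms in the current $L$ will be integral at $x$.

At a node with strip $(w,\beta)$, follow the branch satisfied by $x$ if either $w\in L$ or
$$|wx-\beta-\tfrac12|>(\ell+1)|w|_\Sigma.\tag{6}$$
When $w\notin L$, the chosen inequality has slack at least $\ell|w|_\Sigma$, by (5).

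Otherwise a *collision* occurs. Stop if it is the $\tau$th collision. If not, refine the state along $w$, make the following two moves, and test the same node again.

1. Add $g\Sigma w/|w|_\Sigma$ to $x$, where $g$ is a fresh standard normal variable.
2. If $j=\operatorname{rank}(L'/L)>0$, choose $\eta\in\mathbb Z^j-Wx$ with probability proportional to $\exp(-\eta^TS^{-1}\eta/2)$. Add $\Sigma'W^TS^{-1}\eta$ to $x$.

Both moves preserve the values of the forms in $L$, and the second makes $L'$ integral. Let $x_*$ be the final point.

*The moves are small.* Put $\Theta(a)=\sum_{\eta\in\mathbb Z^j+a}e^{-\eta^TS^{-1}\eta/2}$. By Poisson summation, $\Theta(a)$ is a constant multiple of
$$1+\sum_{0\ne k\in\mathbb Z^j}e^{-2\pi^2k^TSk}e^{2\pi i\,k\cdot a}.$$
Lemma 5.4 gives $k^TSk\ge t^2$ and permits the use of (C). So the last sum has modulus at most $e^{-16t^2}$, and any two values of $\Theta$ have ratio at most $2^{1/n}$. Completing the square gives
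$$\mathbb E\,e^{v\cdot\eta}\le2^{1/n}e^{v^TSv/2}.$$

For a vector $u$, the conditional expectation of $e^{u\cdot(\text{move})}$ is therefore at most $2^{1/n}e^{u^T(\Sigma'-\Sigma'')u}$ for the second move. For the first it is at most $e^{u^T(\Sigma-\Sigma')u}$. There are at most $n$ moves of the second kind, and the matrices telescope. Conditional on the history up to any current $x$ and $\Sigma$, we obtain
$$\mathbb E\,e^{u\cdot(x_*-x)}\le2e^{u^T\Sigma u}.\tag{7}$$

By (7), an inequality passed with slack $\ell|w|_\Sigma$ is violated by $x_*$ with probability at most $2e^{-\ell^2/4}=1/(4h)$. Inequalities passed with $w\in L$ remain satisfied. Thus $x_*$ violates some inequality on its path with probability at most $1/4$.

Apply (7) at the start, in coordinates orthonormal for $\|\cdot\|$, and use $a^2\le e^a+e^{-a}$. This gives $\mathbb E\|x_*-x_0\|^2\le4e^{1/4}m<6m$. Hence $\mathbb E\|x_*-c\|^2\le14m$, and $\Pr(x_*\notin E)<1/4$.

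By Lemma 2.1, no leaf region meets $E$. The process must therefore stop at the $\tau$th collision with probability at least $1/2$.

*Collisions are unlikely.* Fix a possible sequence of $\tau$ collision nodes. It determines every state. Consider the process that performs these refinements and moves unconditionally. It agrees with the original process whenever that process has the prescribed collisions.

We claim that before each prescribed test, $x=a+\xi$, where $\xi$ is centered Gaussian with covariance $M^2\Sigma$, independent of the pair consisting of $a$ and the earlier test outcomes. This holds initially.

For the induction step, reveal $w\xi$, which determines the test. Transfer $(w\xi)\Sigma w/|w|_\Sigma^2$ from $\xi$ to $a$. The remainder is independent of what has been revealed. Adding the first move to it gives a Gaussian $\xi'$ of covariance
$$M^2\Sigma-(M^2-1)\frac{\Sigma ww^T\Sigma}{|w|_\Sigma^2}=M^2\Sigma'.$$
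Next reveal $W\xi'$ and transfer $\Sigma'W^TS^{-1}W\xi'$ to $a$. The independent remainder has covariance $M^2\Sigma''$. The second move depends only on the now known vector $Wx$ and fresh randomness, so it too can be included in $a$. This proves the claim.

At each test, $w\xi$ has standard deviation $M|w|_\Sigma$. Thus (6) fails with conditional probability at most $(\ell+1)/M$. The prescribed sequence has probability at most $((\ell+1)/M)^\tau$.

A collision sequence lies, with repetitions, on one path from the root to a leaf. There are at most $N\binom{h+\tau}{\tau}$ such sequences. Consequently
$$2N\ge\left(\frac{M}{e(\ell+1)(1+h/\tau)}\right)^\tau\ge M^{(1-\delta-o(1))\tau},$$
where we used $h/\tau\le n^{\delta^2}=M^\delta$. By Lemma 4.2, $b_0\le0.19\,n\log n$ for large $n$. Hence
$$\log N\ge(1-\delta-o(1))b_0\ge\log\Gamma_n-3\delta n\log n.\qquad∎$$

The two bounds together identify the constant governing depth.

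**Corollary 5.5.** *Let $h_n$ be the least depth sufficient for all targets of all rational problems with at most $n$ integer variables. Then*
$$\frac{2-\sqrt2}{4}\le\liminf_{n\to\infty}\frac{h_n}{n\log_2 n}\le\limsup_{n\to\infty}\frac{h_n}{n\log_2 n}=\kappa\le\frac1{2e}.$$

*Proof.* Lemma 4.2 gives $\kappa\le1/(2e)$. For every $\theta\in(\kappa,1]$, the hypothesis of Theorem 4.5 holds with some $a$. The proof of Theorem 4.1 then gives $h_n\le\theta n\log_2 n+O_\theta(n)$.

In particular, $h_n\le n^{1+\delta^2}$ for large $n$. A tree of depth $h_n$ has at most $2^{h_n}$ leaves, so Theorem 5.2 gives $h_n\ge\log_2\Gamma_n-3\delta n\log_2 n$. Let $\delta$ tend to zero and apply Theorem 5.1. ∎

## 6. Applications to branch and bound and cutting planes

Suppose a rational mixed integer program has a finite maximum. Take $v_0$ to be the objective minus its optimal value. By Lemma 2.1 and Theorem 4.1, optimality is certified by a branch and bound tree with $2^{O(n)}n^{n/(2e)}$ leaves. The tree uses only disjunctions $wx\le\beta$ or $wx\ge\beta+1$, with linear programming bounds at the leaves.

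For pure integer infeasibility, branching can be eliminated. A Chvátal–Gomory step intersects the current convex set with $\{wx\le\lfloor\max wx\rfloor\}$, where $w$ is integral and the maximum is taken over that set.

**Corollary 6.1.** *Every compact convex $K\subset\mathbb R^n$ without integer points can be reduced to the empty set by $2^{O(n)}n^{n/(2e)}$ Chvátal–Gomory steps.*

*Proof.* Dadush and Tiwari [6, Theorem 1.4] convert an enumeration tree with $T$ nodes for a compact convex set into at most $2T-1$ such steps. Apply Theorem 4.5 with $a=2$ and $\theta=1/(2e)$. ∎

In both applications, the bound may also be written $n^{(\kappa+o(1))n}$. We have not determined $\kappa$ within the interval of Corollary 5.5, nor shown that it remains the exponent of size when the depth is unrestricted.
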